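\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs,graphicx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Last-Iterate $\tO(1/\sqrt{T})$ Rate of Randomly Initialized Muon and Signum\\ with Weight Decay on Smooth Stochastic Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized SGD, Signum, and Muon keep a moving average of stochastic gradients and normalize it in a suitable norm. On smooth convex problems with finite-variance noise, the best known last-iterate rate for this family is $\tO(T^{-1/3})$, while SGD attains $\mathcal{O}(T^{-1/2})$. We close this gap in $T$, up to logarithms, without changing the update rule. We consider exact normalization in any norm on $\R^d$, with weight decay, and measure the error against the best point of the ball that the weight decay enforces. The initial weights and momentum are random, but their spread may be polynomially small. For convex $\nu$-H\"older-smooth objectives and noise with a finite $p$-th moment, $1<p\le2$, the last iterate has expected error $\tO\bigl(T^{-\nu}+(d/T)^{1-1/p}\bigr)$. The method uses one sample per step and does not know the horizon, the smoothness, or the noise parameters. Up to logarithms, the noise term is minimax optimal in both $d$ and $T$ for Signum, and also for Muon under directionally sub-Gaussian noise. Under an additional balance condition on the noise, which holds for classification with noisy labels, we also obtain the rate $\tO(\sqrt{d/T})$ for non-smooth objectives with finite-variance noise. The proofs run the algorithm backward in time, where each update direction is independent of the sample that produced it.
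\end{abstract}

\section{Introduction}
\label{sec:introduction}

Several successful optimizers for neural networks discard the magnitude of the gradient. Signum \citep{bernstein2018} moves along the sign of a momentum buffer, Muon \citep{jordan2024} along its polar factor, and normalized SGD \citep{cutkosky2020} along its Euclidean direction. These are the steepest descent directions for three different norms \citep{bernstein2024}. Combined with weight decay, each becomes a stochastic Frank--Wolfe method on a norm ball \citep{pethick2025}.

With exact gradients and the Euclidean norm, normalization is well understood on convex problems. In particular, \citet{takezawa2026} proved that a linearly decreasing stepsize gives the last iterate an error of $\mathcal{O}(T^{-(1+\nu)/2})$ for every H\"older exponent $\nu$. The methods that motivate their work differ from this model in that they use noisy gradients, momentum, and other norms. For these methods, the known last-iterate rate on smooth convex problems is only $\tO(T^{-1/3})$ \citep{mokhtari2020,kovalev2025}. The exponent comes from treating the momentum as an estimate of the current gradient: a short memory leaves too much noise, and a long memory lags behind the iterates. This leaves open whether normalization really has a polynomial cost in the number of samples.

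In this paper, we show that it does not, provided that the initialization is slightly random. We let the memory grow in proportion to the length of the run and never ask the momentum to track the gradient. The only stochastic error left is then the correlation between each sample and the direction computed from it. We bound this correlation by observing that the algorithm is invertible and contracts volume slowly. The argument needs no continuity of the normalization, so it applies equally to the sign and to the polar factor. Table~\ref{table:summary} places our rates next to the earlier ones.

We make the following contributions. Our upper bounds assume convexity, weight decay, and a random initialization whose spread enters only through a logarithm.
\begin{itemize}
\item \textbf{Last-iterate rate in every norm.} For $\nu\in(0,1]$ and noise with a finite $p$-th moment, one fixed schedule attains $\tO\bigl(T^{-\nu}+(d/T)^{1-1/p}\bigr)$ at every $T$ (Theorem~\ref{thm:anytime}). For $\nu\ge1/2$ and $p=2$, this is $\tO(\sqrt{d/T})$. A horizon-dependent constant momentum gives the same rate with a constant or linearly decreasing stepsize (Theorem~\ref{thm:constant}). Both results hold for stochastic Frank--Wolfe with momentum on any convex body.
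\item \textbf{Matching lower bounds.} Up to logarithms, no algorithm has a better noise term in the $\ell_\infty$ norm, or in the spectral and Euclidean norms under directionally sub-Gaussian noise (Proposition~\ref{prop:minimax}). For Signum, our dependence on the momentum is also sharp, so a long memory is necessary (Proposition~\ref{prop:floor}).
\item \textbf{Non-smooth objectives.} If the noise is balanced (Assumption~\ref{as:balanced}) and the ball contains a global minimizer, the same schedule attains $\tO\bigl((d/T)^{(1+\nu)/2}+(d/T)^{1-1/p}\bigr)$ for all $\nu\in[0,1]$ (Theorem~\ref{thm:balanced}). Any oracle with a finite $p$-th moment becomes balanced if each gradient is dropped with probability $1/2$.
\end{itemize}

\paragraph{Notation.}
We write $\|\cdot\|$ for an arbitrary norm on $\R^d$, $\|\cdot\|_*$ for its dual, and $\|\cdot\|_2$ for the Euclidean norm. The dual unit ball is $\mathcal{B}_*$, and $\rho\coloneqq\max_{\|u\|\le1}\|u\|_2$. For matrices, $d$ is the number of entries. Lebesgue measure is denoted by $\vol$. The symbol $\tO(\cdot)$ appears only in informal statements, where it hides logarithms and the parameters that are not displayed.

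\begin{table}[t]
\caption{Last-iterate rates of normalized methods on convex objectives, up to logarithms and problem constants. The momentum parameter is $1-\alpha_t$. All rows but the first use weight decay. The new results require a random initialization. The dependence on $d$ is compared in Section~\ref{sec:smooth}.}
\label{table:summary}
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{lccccc}
\toprule
Reference & Norm & Noise & $\nu$ & $\alpha_t$ & Rate\\
\midrule
\citet{takezawa2026} & Euclidean & none & $[0,1]$ & $1$ & $T^{-(1+\nu)/2}$\\
\citet{mokhtari2020} & any & $p=2$ & $1$ & $\asymp t^{-2/3}$ & $T^{-1/3}$\\
\citet{kovalev2025} & any & $p=2$ & $1$ & $\asymp T^{-2/3}$ & $T^{-1/3}$\\
\midrule
Theorem~\ref{thm:anytime} \textbf{(new)} & any & $p\in(1,2]$ & $(0,1]$ & $2/(t+2)$ & $T^{-\nu}+(d/T)^{1-1/p}$\\
Theorem~\ref{thm:constant} \textbf{(new)} & any & $p\in(1,2]$ & $(0,1]$ & $\alpha\in[4\log(T)/T,1/2]$ & $T^{-\nu}+(d\alpha)^{1-1/p}$\\
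Theorem~\ref{thm:balanced} \textbf{(new)} & any & balanced, $p\in(1,2]$ & $[0,1]$ & $2/(t+2)$ & $(d/T)^{(1+\nu)/2}+(d/T)^{1-1/p}$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Related Work}
\label{sec:related}

\paragraph{Convergence Analysis of Normalized Methods.}
In the deterministic Euclidean case, guarantees are known for the best iterate \citep{grimmer2019}, for an average \citep{orabona2023}, and for the last iterate \citep{zamani2025,takezawa2026}. With noise, \citet{mokhtari2020} proved the rate $\mathcal{O}(T^{-1/3})$ for Frank--Wolfe with momentum. \citet{kovalev2025} obtained the same exponent for Muon and its relatives on star-convex problems. \citet{hubler2026} study normalized steepest descent under heavy-tailed noise. \citet{parshakova2026} showed that Muon with constant momentum, exact subgradients, and no weight decay can fail to converge on convex Lipschitz functions.

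\paragraph{Faster Rates for Other Methods.}
The exponent $1/2$ is known to be attainable if the algorithm is changed. Examples include large batches with an inner loop \citep{lan2016}, variance reduction under stronger oracle assumptions \citep{zhang2020}, and error feedback \citep{parshakova2026}. Another option is to follow the perturbed leader \citep{kalai2005,hazan2020} and apply the conversion of \citet{cutkosky2019}. That approach adds a perturbation of order $\sqrt T$, tuned to the gradient scale, to the sum of the gradients. Our initial perturbation may be as small as $T^{-100}$. Under heavy tails, the last-iterate exponent $1-1/p$ is known for projected and clipped gradient methods \citep{liu2025,liu2026}. We are not aware of an earlier bound of either order for unmodified Signum or Muon.

\paragraph{Sources of the Techniques.}
The deterministic part of our proof is the be-the-leader argument \citep{kalai2005}, as it appears in analyses of Frank--Wolfe with averaged gradients \citep{li2021}. \citet{maclaurin2015} used the reversibility of SGD with momentum to compute hypergradients, and volume preservation by shears is the basis of Hamiltonian Monte Carlo \citep{neal2011}. Comparing forward and backward paths is standard in statistical physics \citep{crooks1999}. Our key lemma resembles the information bounds on selection bias of \citet{russo2016}. What is new here is the use of reversibility to bound the bias caused by normalization.

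\section{Preliminaries}
\label{sec:preliminaries}

Let $\X\subset\R^d$ be a compact convex set with nonempty interior and diameter $D$ in $\|\cdot\|$. We study the problem $\min_{x\in\X}f(x)$ and fix a solution $x^\star$. Let
\[
v(m)\in\argmin_{z\in\X}\ip{m}{z}
\]
be a Borel selection with $v(cm)=v(m)$ for all $c>0$. Starting from $x_1\in\X$ and $m_0\in\R^d$, the \emph{normalized momentum} method is
\begin{equation}
\label{eq:method}
m_t=(1-\alpha_t)m_{t-1}+\alpha_t\,g(x_t,\omega_t),
\qquad
x_{t+1}=(1-\gamma_t)x_t+\gamma_t\,v(m_t).
\end{equation}
Here $\alpha_t,\gamma_t\in(0,1)$ are deterministic, and the oracle $g$ is jointly measurable. The samples $\omega_1,\omega_2,\dots$ are i.i.d.\ and independent of $(x_1,m_0)$.

The main example is the ball $\X=\{x:\|x\|\le R\}$, for which $D=2R$. With $\eta_t=\gamma_tR$, the second update reads
\[
x_{t+1}=(1-\eta_t/R)\,x_t-\eta_t\,u(m_t),
\]
where $u(m)$ is $m/\|m\|_2$ for the Euclidean norm, $\sign(m)$ for the $\ell_\infty$ norm, and the polar factor of $m$ for the spectral norm. These are normalized SGD, Signum, and Muon with stepsize $\eta_t$, momentum $1-\alpha_t$, and weight decay $1/R$. Layerwise versions correspond to the maximum of the layer norms. If the ball contains a global minimizer of $f$, our bounds apply to the unconstrained problem.

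\begin{assumption}[Convexity]
\label{as:convex}
The function $f:\R^d\to\R$ is convex, and $\nabla f(x)\coloneqq\E_\omega\,g(x,\omega)$ is a subgradient of $f$ at every $x$.
\end{assumption}

\begin{assumption}[$(\nu,M_\nu)$-H\"older Smoothness]
\label{as:holder}
For some $\nu\in[0,1]$ and $M_\nu>0$, we have $\|\nabla f(x)-\nabla f(y)\|_*\le M_\nu\|x-y\|^\nu$ for all $x,y\in\R^d$.
\end{assumption}

\begin{assumption}[Noise]
\label{as:noise}
The noise $\xi(x,\omega)\coloneqq g(x,\omega)-\nabla f(x)$ satisfies one of the following conditions.
\begin{itemize}
\item[(a)] For some $p\in(1,2]$, we have $\E_\omega\|\xi(x,\omega)\|_*^p\le\sigma^p$ for all $x\in\X$.
\item[(b)] We have $\E_\omega\exp\ip{\xi(x,\omega)}{u}\le\exp(\sigma^2\|u\|^2/2)$ for all $x\in\X$ and $u\in\R^d$. In this case we set $p=2$.
\end{itemize}
\end{assumption}

The noise may be skewed, discrete, or degenerate, and it may depend discontinuously on $x$. Condition (b), which we call directionally sub-Gaussian, controls one direction at a time. Its $\sigma$ can therefore be much smaller than $\E\|\xi\|_*$. Throughout, we assume that
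\[
G\coloneqq\max\Bigl\{\E\|m_0\|_*,\ \sup_{x\in\X}\E_\omega\|g(x,\omega)\|_*\Bigr\}
\]
is finite. This quantity appears only in logarithms and in terms of order $T^{-2}$.

\begin{assumption}[Random Initialization]
\label{as:init}
For some $\kappa\ge1$, the pair $(x_1,m_0)$ has a density on $\X\times\R^d$ bounded by $\kappa^d/\bigl(\vol(\X)\vol(G\mathcal{B}_*)\bigr)$.
\end{assumption}

Every bounded density satisfies this assumption for some $\kappa$, and only $\log\kappa$ enters our bounds. For example, let $\X$ be the ball of radius $R$. Draw $x_1$ uniformly from a ball of radius $r$ inside $\X$, and independently draw $m_0$ uniformly from a dual ball of radius $r'$. Then $\kappa=\max\{1,RG/(rr')\}$. If $x_1$ has a bounded density and the noise has a uniformly bounded density, one may also take $m_0$ to be a fresh stochastic gradient at $x_1$.

\subsection{Existing Analysis of Normalized Momentum}

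The following result, written in our notation, shows where the exponent $1/3$ comes from.

\begin{proposition}[\citet{kovalev2025}]
\label{prop:existing}
Let $\X$ be a ball of radius $R$ that contains a global minimizer. Suppose that Assumptions~\ref{as:convex} and~\ref{as:holder} hold with $\nu=1$ and that $\E_\omega\|\xi(x,\omega)\|_2^2\le\sigma_2^2$ for all $x$. With $\alpha_t=\alpha$, $\gamma_t=\gamma$, a fixed $x_1$, and $m_0=g(x_1,\omega_1)$, we have
\[
\E f(x_{T+1})-f(x^\star)\le(1-\gamma)^T\bigl(f(x_1)-f(x^\star)\bigr)
+2\rho\sigma_2R\Bigl(\sqrt\alpha+\frac\gamma\alpha\Bigr)+4M_1R^2\Bigl(\gamma+\frac\gamma\alpha\Bigr).
\]
\end{proposition}

The first term forces $\gamma\gtrsim1/T$. The noise $\sqrt\alpha$ and the lag $\gamma/\alpha$ then balance at $\alpha\approx T^{-2/3}$. We will work with $\alpha\approx\gamma\approx1/T$, where this bound does not even tend to zero.

\section{Normalized Momentum with General Noise}
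\label{sec:smooth}

We first consider the schedule
\begin{equation}
\label{eq:schedule}
\alpha_t=\frac{2}{t+2},\qquad\gamma_t=\frac{2}{t+3},
\end{equation}
and write $d_T\coloneqq d\log\bigl(e\kappa(T+1)^4\bigr)$. Complete proofs for this section are in Appendices~\ref{app:lemmas}--\ref{app:props}.

\begin{theorem}
\label{thm:anytime}
Suppose that Assumptions~\ref{as:convex}--\ref{as:init} hold with $\nu\in(0,1]$. For every $T\ge1$, method~\eqref{eq:method} with schedule~\eqref{eq:schedule} satisfies
\[
\E f(x_{T+1})-f(x^\star)\le\frac{4M_\nu D^{1+\nu}}{T^\nu}+34\,\sigma D\Bigl(\frac{d_T}{T}\Bigr)^{1-\frac1p}+\frac{12\,GD}{T^2}.
\]
\end{theorem}

The next theorem treats constant momentum.

\begin{theorem}
\label{thm:constant}
Suppose that Assumptions~\ref{as:convex}--\ref{as:init} hold with $\nu\in(0,1]$. Let $T\ge2$ and $\gamma\coloneqq4\log(T)/T\le\alpha\le1/2$. Take $\alpha_t=\alpha$, and either $\gamma_t=\gamma$ or $\gamma_t=\gamma\,(1-\frac{t}{T+1})$. Then method~\eqref{eq:method} satisfies
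\[
\E f(x_{T+1})-f(x^\star)\le M_\nu D^{1+\nu}\gamma^\nu+68\,\sigma D\bigl(d\alpha\log(e\kappa T)\bigr)^{1-\frac1p}+\frac{2\,GD}{T^2}.
\]
\end{theorem}

\paragraph{Discussion.}
Neither bound contains the lag $\gamma/\alpha$ of Proposition~\ref{prop:existing}. For $\nu=1$ and $p=2$, this improves the rate from $\tO(T^{-1/3})$ to $\tO(T^{-1/2})$. Schedule~\eqref{eq:schedule} does not involve $T$, $\nu$, $M_\nu$, $p$, or $\sigma$.

The comparison of the dimension factors depends on the noise. For isotropic Gaussian noise, Assumption~\ref{as:noise}(b) holds with $\sigma\sqrt d=\rho\sigma_2$, which is exactly the noise constant of Proposition~\ref{prop:existing}. Apart from the lower-order term in $G$, accuracy $\varepsilon$ then takes
\[
\tO\Bigl(\frac{M_1R^2}{\varepsilon}+\frac{\rho^2\sigma_2^2R^2}{\varepsilon^2}\Bigr)
\]
samples, whereas Proposition~\ref{prop:existing} requires the product of these two terms. If only $\sigma_2$ is known to be finite, we must use condition (a) with $\sigma=\rho\sigma_2$. Our bound then carries an extra factor $\sqrt d$, and it is the better one only when $T$ is large relative to $d$.

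For Signum, the random initialization is unnecessary when the gradients have finite precision.

\begin{proposition}
\label{prop:grid}
Let $\X=[-R,R]^d$ and $v(m)=-R\sign(m)$. Suppose that $g$ takes values in $\delta\{-N,\dots,N\}^d$ for some $\delta>0$ and integer $N\ge1$. Then Theorem~\ref{thm:anytime}, and also Theorem~\ref{thm:balanced} below, hold for every deterministic $(x_1,m_0)$ without Assumption~\ref{as:init}, with $\kappa=5N$.
\end{proposition}

\subsection{Proof Sketch}
\label{sec:sketch}

We abbreviate $\Delta_t=f(x_t)-f(x^\star)$, $v_t=v(m_t)$, $g_t=g(x_t,\omega_t)$, and $\xi_t=\xi(x_t,\omega_t)$.

\paragraph{Reduction to one term.}
We add to $\Delta_{t+1}$ a multiple of the nonnegative potential $\ip{m_t}{x^\star-v_t}$. The terms that are linear in $\nabla f(x_t)$ then cancel, so the distance between $m_t$ and $\nabla f(x_t)$ never appears. The only stochastic term left is
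\begin{equation}
\label{eq:bias}
\E\sum_{t=1}^Tw_t\ip{\xi_t}{x^\star-v_t},
\end{equation}
with weights $w_t\le2/T$ under schedule~\eqref{eq:schedule}. Its mean is not zero, because $v_t$ depends on $\xi_t$. A stability argument is not directly available either, since an arbitrarily small change of $m_t$ can flip a sign.

\paragraph{Key lemma.}
Fix a final state $(x_{T+1},m_T)$ and solve~\eqref{eq:method} backward:
\begin{equation}
\label{eq:backward}
x_t=\frac{x_{t+1}-\gamma_tv(m_t)}{1-\gamma_t},\qquad
m_{t-1}=\frac{m_t-\alpha_tg(x_t,\omega_t)}{1-\alpha_t}.
\end{equation}
The pair $(x_t,m_t)$ is recovered before $\omega_t$ is used. Thus, if the final state were chosen independently of the samples, the sum in~\eqref{eq:bias} would be a martingale in reverse time. The true final state does depend on the samples, but this dependence is limited. Each step is a composition of two scaled shears and multiplies volume by exactly $(1-\alpha_t)^d(1-\gamma_t)^d$. Hence, even given all the samples, the final state has a bounded density. This leads to the following lemma.

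\begin{lemma}[Time reversal]
\label{lem:reversal}
Suppose that Assumption~\ref{as:init} holds, and let
\[
J\coloneqq\prod_{t=1}^T(1-\alpha_t)(1-\gamma_t),\qquad\Lambda\coloneqq d\log(e\kappa/J).
\]
Let $Y_1,\dots,Y_T$ be measurable functions with $\E_\omega\exp Y_t(x,m,\omega)\le1$ for every fixed $(x,m)\in\X\times\R^d$. If each $Y_t(x_t,m_t,\omega_t)$ is integrable, then
\[
\E\sum_{t=1}^TY_t(x_t,m_t,\omega_t)\le\Lambda.
\]
\end{lemma}

In other words, we may treat every $m_t$ as independent of $\omega_t$, at a total cost of $\Lambda$ for the whole run. For $p=2$, this bounds~\eqref{eq:bias} by a multiple of $\sigma D\sqrt{\Lambda/T}$. Schedule~\eqref{eq:schedule} has $J\ge(T+1)^{-4}$, so $\Lambda\le d_T$. Constant momentum has $\Lambda\approx d\alpha T$, which explains the term $d\alpha$ in Theorem~\ref{thm:constant}.

\subsection{Lower Bounds}

The first lower bound concerns all algorithms. It uses standard constructions \citep{nemirovski1983,agarwal2012}, and we include it to confirm the factor $d$ under our precise assumptions.

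\begin{proposition}
\label{prop:minimax}
Let $\X$ be the ball of radius $R$, and let $T\ge d$. Consider any randomized algorithm that makes $T$ oracle calls with independent samples and returns $\hat x\in\X$.
\begin{itemize}
\item[(a)] For the $\ell_\infty$ norm, some linear $f$ and some oracle satisfying Assumption~\ref{as:noise}(a) give $\E f(\hat x)-f(x^\star)\ge\frac16\sigma R\,(d/T)^{1-1/p}$.
\item[(b)] For the Euclidean, $\ell_\infty$, and spectral norms, some linear $f$ and some Gaussian oracle satisfying Assumption~\ref{as:noise}(b) give $\E f(\hat x)-f(x^\star)\ge\frac1{11}\sigma R\sqrt{d/T}$.
\end{itemize}
\end{proposition}

The second shows that no stepsize schedule can make up for a short memory.

\begin{proposition}
\label{prop:floor}
Consider the $\ell_\infty$ norm, $\X=[-R,R]^d$, $\alpha_t=\alpha\in(0,1)$, and $\sigma>0$. There exist a linear $f$, an oracle satisfying Assumption~\ref{as:noise}(a), and $r'>0$ with the following property. For every sequence $(\gamma_t)$, every $T$, and every initialization with $\E x_1=0$ and $\|m_0\|_1\le r'$,
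\[
\E f(x_{T+1})-f(x^\star)\ge\tfrac1{16}\,\sigma R\min\{1,d\alpha\}^{1-\frac1p}.
\]
\end{proposition}

For Signum, the noise term of Theorem~\ref{thm:constant} is therefore sharp up to logarithms whenever $\alpha\le1/d$. In particular, for $p=2$ the customary choice $\alpha=T^{-2/3}$ cannot do better than $T^{-1/3}$.

\section{Normalized Momentum with Balanced Noise}
\label{sec:balanced}

The term $T^{-\nu}$ in Theorem~\ref{thm:anytime} does not decay for non-smooth objectives. We now show that noise can take the place of smoothness. The condition we need is that the stochastic gradients can be stretched so that they average to zero.

\begin{assumption}[Balanced Noise]
\label{as:balanced}
There exist $K\ge0$, $p\in(1,2]$, and measurable functions $\tilde g$ and $s\ge0$ such that, for all $x\in\X$:
\begin{itemize}
\item[(i)] $\E_\omega\,\tilde g(x,\omega)=0$;
\item[(ii)] whenever $g(x,\omega)\ne0$, we have $\tilde g(x,\omega)=c\,g(x,\omega)$ for some $c=c(x,\omega)\ge1$;
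\item[(iii)] $\|\tilde g(x,\omega)\|_*\le K\|\nabla f(x)\|_*+s(x,\omega)$ and $\E_\omega\,s(x,\omega)^p\le\sigma^p$.
\end{itemize}
\end{assumption}

The function $\tilde g$ is used only in the analysis. We give three examples, of which the first two leave the algorithm unchanged.
\begin{itemize}
\item \textbf{Noisy labels.} Let $\omega=(a,y)$ with $\Pr(y\mid a)\ge q>0$ for both $y=\pm1$. Let the loss be $\ell(y\ip{a}{x})$, where $\ell$ is convex with slopes in $[-1,0]$, such as the hinge loss. Then $\tilde g=-ya/\Pr(y\mid a)$ works, with $K=0$ and $\sigma=(\E\|a\|_*^p)^{1/p}/q$.
\item \textbf{Gaussian noise that dominates the signal.} Let $g\sim\mathcal N(\mu,\Sigma)$, where $\mu=\nabla f(x)$, $\Sigma\succ0$, and $\tau\coloneqq\|\Sigma^{-1/2}\mu\|_2\le1$. If $\tau=0$, take $\tilde g=g$. Otherwise, $W=\ip{\Sigma^{-1}\mu}{g}/\tau$ has law $\mathcal N(\tau,1)$, and $\E[g\mid W]=\mu W/\tau$. Take $\tilde g=(1+c'\mathbf 1_{W<0})\,g$ with $c'=\tau/\E\max\{-W,0\}\le13$. This works with $K=14$ and $s=14\|\xi\|_*$.
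\item \textbf{Dropped gradients.} Let $g^0$ satisfy Assumption~\ref{as:noise}(a) with constant $\sigma_0$, and use $g=2bg^0$ for an independent fair bit $b$. Then $\tilde g=2(2b-1)g^0$ works, with $K=2$ and $\sigma=2\sigma_0$. \citet{vanerven2014} used a related dropout perturbation for prediction with experts.
\end{itemize}

\begin{theorem}
\label{thm:balanced}
Suppose that Assumptions~\ref{as:convex}, \ref{as:holder}, \ref{as:init}, and~\ref{as:balanced} hold with $\nu\in[0,1]$, and that $x^\star$ minimizes $f$ over $\R^d$. For every $T\ge1$, method~\eqref{eq:method} with schedule~\eqref{eq:schedule} satisfies
\[
\E f(x_T)-f(x^\star)\le M_\nu\biggl(136\,KD\sqrt{\frac{d_T}{T}}\biggr)^{1+\nu}+68\,\sigma D\Bigl(\frac{d_T}{T}\Bigr)^{1-\frac1p}+\frac{24\,GD}{T^2}.
\]
For $\nu=0$, the condition on $x^\star$ may be replaced by $\|\nabla f(x)\|_*\le M_0$ on $\X$.
\end{theorem}

\paragraph{Discussion.}
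The first term has the exponent $(1+\nu)/2$ that \citet{takezawa2026} obtained for exact Euclidean gradients. Here it holds in every norm and with noise, at the price of the factor $d_T$. For $\nu=0$ and $p=2$, the last iterate of Muon converges at the rate $\tO(\sqrt{d/T})$ on convex Lipschitz problems with balanced noise. This is consistent with the counterexamples of \citet{parshakova2026}, which have constant momentum, no noise, and no weight decay.

\subsection{Proof Sketch}

Without smoothness, convexity compares $f(x_t)$ with $f(x_{t-1})$ through the subgradient at the later point. As a result, the error term becomes $\ip{g_t}{v_{t-1}-v_t}$. This quantity is nonnegative by the definition of $v$, and $v_t=v_{t-1}$ when $g_t=0$. It can therefore only increase if we replace $g_t$ by $\tilde g_t\coloneqq\tilde g(x_t,\omega_t)$:
\begin{equation}
\label{eq:split}
\ip{g_t}{v_{t-1}-v_t}\le\ip{\tilde g_t}{v_{t-1}-x^\star}+\ip{\tilde g_t}{x^\star-v_t}.
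\end{equation}
The first term on the right has mean zero in forward time, and the second is controlled by Lemma~\ref{lem:reversal}. This is similar in spirit to the forward--backward martingale decomposition of \citet{lyons1988}. For $\nu>0$, we then bound the gradient norms by the optimality gaps, as \citet{takezawa2026} do, and solve the resulting inequality. Appendix~\ref{app:balanced} gives the details.

\section{Conclusion}

With weight decay, a long memory, and a slightly random start, normalized momentum attains the last-iterate rate $\tO(\sqrt{d/T})$ on smooth convex problems with finite-variance noise, in every norm. The same schedule adapts to heavy tails and, under balanced noise, to non-smooth objectives. Our analysis does not cover Nesterov-type momentum, which need not be invertible, or inexact polar factors. We also do not know whether the random initialization can be removed in general, or whether $d$ can be replaced by a smaller quantity when the noise is concentrated in a few directions.

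\newpage
\appendix

\section{Useful Lemmas}
\label{app:lemmas}

We use the abbreviations of Section~\ref{sec:sketch}. The sample $\omega_t$ is independent of $(x_t,m_{t-1})$, and $x_t\in\X$. Hence $\E\|g_t\|_*\le G$, and by induction
\begin{equation}
\label{eq:mG}
\E\|m_t\|_*\le G\qquad\text{for all }t\ge0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:reversal}]
Set $g=0$ and $Y_t=0$ for $x\notin\X$. This does not affect the iterates, and now $\E_\omega\exp Y_t(x,m,\omega)\le1$ for all $(x,m)\in\R^{2d}$. Write $\boldsymbol\omega=(\omega_1,\dots,\omega_T)$ and $Z=(x_{T+1},m_T)$.

\emph{The backward run.}
For a fixed $z\in\R^{2d}$, let $(\bar x_t,\bar m_t)$ be generated by~\eqref{eq:backward} from $(\bar x_{T+1},\bar m_T)=z$, and put
\[
S(z,\boldsymbol\omega)\coloneqq\sum_{t=1}^TY_t(\bar x_t,\bar m_t,\omega_t).
\]
By backward induction, $(\bar x_t,\bar m_t)$ is a measurable function of $z$ and $\omega_{t+1},\dots,\omega_T$ alone. So $\omega_1$ occurs in $S$ only as the last argument of $Y_1$. Once that term is removed, $\omega_2$ occurs only as the last argument of $Y_2$, and so on. Integrating out $\omega_1,\dots,\omega_T$ in this order gives
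\begin{equation}
\label{eq:supermartingale}
\E_{\boldsymbol\omega}\exp S(z,\boldsymbol\omega)\le1\qquad\text{for every fixed }z.
\end{equation}
Since~\eqref{eq:backward} inverts~\eqref{eq:method}, we also have $S(Z,\boldsymbol\omega)=\sum_tY_t(x_t,m_t,\omega_t)$.

\emph{The density of the final state.}
For fixed $\boldsymbol\omega$, the map $(x_1,m_0)\mapsto Z$ is a composition of the maps
\[
(x,m)\mapsto\bigl(x,\ (1-\alpha_t)m+\alpha_tg(x,\omega_t)\bigr),
\qquad
(x,m)\mapsto\bigl((1-\gamma_t)x+\gamma_tv(m),\ m\bigr).
\]
Each is a Borel bijection of $\R^{2d}$ with a Borel inverse. It keeps one block of variables fixed, and it scales and translates the other. By Tonelli's theorem, the two maps multiply Lebesgue measure by $(1-\alpha_t)^d$ and $(1-\gamma_t)^d$, respectively; no differentiability is needed. The initial pair is independent of $\boldsymbol\omega$. Therefore, conditionally on $\boldsymbol\omega$, the state $Z$ lies in $\X\times\R^d$ and has a density bounded by $(\kappa/J)^d/\bigl(\vol(\X)\vol(G\mathcal B_*)\bigr)$.

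\emph{Combining the two.}
We have $\int_{\R^d}e^{-d\|m\|_*/G}\,\mathrm dm=(d!/d^d)\vol(G\mathcal B_*)\le\vol(G\mathcal B_*)$. Tonelli's theorem and~\eqref{eq:supermartingale} thus give
\begin{align*}
\E\exp\Bigl(S(Z,\boldsymbol\omega)-\frac{d\|m_T\|_*}{G}\Bigr)
&\le\frac{(\kappa/J)^d}{\vol(\X)\vol(G\mathcal B_*)}\int_\X\int_{\R^d}e^{-d\|m\|_*/G}\,\E_{\boldsymbol\omega}e^{S((x,m),\boldsymbol\omega)}\,\mathrm dm\,\mathrm dx\\
&\le(\kappa/J)^d.
\end{align*}
By Jensen's inequality and~\eqref{eq:mG}, $\E S(Z,\boldsymbol\omega)\le d\log(\kappa/J)+d=\Lambda$.
\end{proof}

The next lemma turns Lemma~\ref{lem:reversal} into a bound on~\eqref{eq:bias}. Heavy tails are handled by a soft truncation in the style of \citet{catoni2012}.

\begin{lemma}
\label{lem:bias}
Suppose that the conclusion of Lemma~\ref{lem:reversal} holds, and let $w_1,\dots,w_T\ge0$ be deterministic.
\begin{itemize}
\item[(a)] Let $\phi$, $b\ge0$, and $s\ge0$ be measurable, with $b$ bounded on $\X$. Suppose that for all $x\in\X$ we have $\E_\omega\phi(x,\omega)=0$, $\|\phi(x,\omega)\|_*\le b(x)+s(x,\omega)$, and $\E_\omega s(x,\omega)^p\le\sigma^p$, where $p\in(1,2]$. Then
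\[
\E\sum_{t=1}^Tw_t\ip{\phi(x_t,\omega_t)}{x^\star-v_t}
\le17D\biggl[\Lambda^{\frac12}\Bigl(\sum_{t=1}^Tw_t^2\,\E\,b(x_t)^2\Bigr)^{\frac12}+\sigma\Lambda^{1-\frac1p}\Bigl(\sum_{t=1}^Tw_t^p\Bigr)^{\frac1p}\biggr].
\]
\item[(b)] Under Assumption~\ref{as:convex} and either case of Assumption~\ref{as:noise},
\[
\E\sum_{t=1}^Tw_t\ip{\xi_t}{x^\star-v_t}\le17\,\sigma D\,\Lambda^{1-\frac1p}\Bigl(\sum_{t=1}^Tw_t^p\Bigr)^{\frac1p}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $h(y)\coloneqq\min\{y^2,|y|\}$. For every real $y$,
\begin{equation}
\label{eq:catoni}
e^{y-h(y)}\le1+y+h(y).
\end{equation}
For $|y|\le1$, this follows from $e^y\le1+y+y^2$. For $|y|\ge1$, the left side is at most $1$ and the right side is at least $1$.

Fix $\lambda>0$ and define
\begin{gather*}
X_t(x,m,\omega)=\lambda w_t\ip{\phi(x,\omega)}{x^\star-v(m)},\\
H_t(x,\omega)=h\bigl(\lambda w_tD\|\phi(x,\omega)\|_*\bigr),\qquad
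\bar H_t(x)=\E_\omega H_t(x,\omega).
\end{gather*}
We have $h(X_t)\le H_t$, and $\E_\omega X_t=0$ for fixed $(x,m)$. By~\eqref{eq:catoni}, $\E_\omega e^{X_t-H_t}\le1+\bar H_t\le e^{\bar H_t}$. Hence Lemma~\ref{lem:reversal} applies to $Y_t=X_t-H_t-\bar H_t$, which is integrable because $h(y)\le|y|$. Since $x_t$ is independent of $\omega_t$, we have $\E H_t(x_t,\omega_t)=\E\bar H_t(x_t)$. Therefore
\[
\E\sum_tX_t(x_t,m_t,\omega_t)\le\Lambda+2\sum_t\E\bar H_t(x_t).
\]
For $y,y'\ge0$, we have $h(y+y')\le h(2y)+h(2y')\le4y^2+4(y')^p$. Put
\[
P=D\Bigl(\sum_tw_t^2\,\E\,b(x_t)^2\Bigr)^{1/2},\qquad Q=\sigma D\Bigl(\sum_tw_t^p\Bigr)^{1/p}.
\]
Then the left side of the claim is at most $\bigl(\Lambda+8(\lambda P)^2+8(\lambda Q)^p\bigr)/\lambda$. If $P=Q=0$, let $\lambda\to\infty$. Otherwise choose $1/\lambda=P\Lambda^{-1/2}+Q\Lambda^{-1/p}$. Both $(\lambda P)^2$ and $(\lambda Q)^p$ are then at most $\Lambda$, and the bound becomes $17\Lambda/\lambda$, as required.

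(b) Under Assumption~\ref{as:noise}(a), apply part (a) with $\phi=\xi$ and $b=0$. Under Assumption~\ref{as:noise}(b), apply Lemma~\ref{lem:reversal} to
\[
Y_t=\lambda w_t\ip{\xi(x,\omega)}{x^\star-v(m)}-\tfrac12\lambda^2w_t^2\sigma^2D^2.
\]
Optimizing over $\lambda$ gives the bound $\sigma D\,(2\Lambda\sum_tw_t^2)^{1/2}$, which is smaller than claimed.
\end{proof}

The remaining two lemmas are standard, and we include their short proofs.

\begin{lemma}
\label{lem:holder}
Under Assumptions~\ref{as:convex} and~\ref{as:holder}, for all $x,y\in\R^d$,
\[
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+M_\nu\|y-x\|^{1+\nu}.
\]
If $x^\star$ minimizes $f$ over $\R^d$, then also $\|\nabla f(x)\|_*\le2M_\nu^{\frac1{1+\nu}}\bigl(f(x)-f(x^\star)\bigr)^{\frac\nu{1+\nu}}$, with the convention $0^0=1$.
\end{lemma}

\begin{proof}
Convexity gives $f(y)-f(x)\le\ip{\nabla f(y)}{y-x}$, and the first claim follows from Assumption~\ref{as:holder}. Now let $\Delta=f(x)-f(x^\star)$, and take $y$ at distance $r$ from $x$ in a steepest descent direction. Since $f(y)\ge f(x^\star)$, we get $\|\nabla f(x)\|_*\le\Delta/r+M_\nu r^\nu$. Choose $r=(\Delta/M_\nu)^{1/(1+\nu)}$ if $\Delta>0$, and let $r\to0$ otherwise.
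\end{proof}

\begin{lemma}
\label{lem:leader}
Suppose that Assumption~\ref{as:convex} holds, and let $\psi_t\coloneqq\ip{m_t}{x^\star-v_t}$. Then $\psi_t\ge0$, $\E\psi_t\le GD$, and $\Delta_1\le GD$. Moreover, for $t\ge1$,
\[
\psi_t\le(1-\alpha_t)\psi_{t-1}+\alpha_t\ip{g_t}{x^\star-v_t}.
\]
\end{lemma}

\begin{proof}
By the definition of $v$, we have $\psi_t=\max_{z\in\X}\ip{m_t}{x^\star-z}\in[0,D\|m_t\|_*]$, so~\eqref{eq:mG} gives $\E\psi_t\le GD$. Convexity gives $\Delta_1\le D\|\nabla f(x_1)\|_*\le GD$. For the recursion, expand $m_t$ by~\eqref{eq:method} and use $\ip{m_{t-1}}{x^\star-v_t}\le\psi_{t-1}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:anytime} and~\ref{thm:constant}}
\label{app:smooth}

Both theorems follow from a bound for general schedules.

\begin{lemma}
\label{lem:general}
Suppose that Assumptions~\ref{as:convex}--\ref{as:init} hold. Let $c_0=1$ and $c_t=\gamma_t/\alpha_t$, and assume that
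\begin{equation}
\label{eq:compatible}
c_t(1-\alpha_t)\le c_{t-1}(1-\gamma_t)\qquad\text{for }1\le t\le T.
\end{equation}
Set $w_0=\prod_{s=1}^T(1-\gamma_s)$ and $w_t=\gamma_t\prod_{s=t+1}^T(1-\gamma_s)$, so that $\sum_{t=0}^Tw_t=1$. Then
\[
\E\Delta_{T+1}\le2GD\,w_0+M_\nu D^{1+\nu}\sum_{t=1}^Tw_t\gamma_t^\nu+17\,\sigma D\,\Lambda^{1-\frac1p}\Bigl(\sum_{t=1}^Tw_t^p\Bigr)^{\frac1p}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:holder} and $\ip{\nabla f(x_t)}{x^\star-x_t}\le-\Delta_t$,
\[
\Delta_{t+1}\le(1-\gamma_t)\Delta_t-\gamma_t\ip{\nabla f(x_t)}{x^\star-v_t}+M_\nu(\gamma_tD)^{1+\nu}.
\]
By Lemma~\ref{lem:leader} and~\eqref{eq:compatible},
\[
c_t\psi_t\le(1-\gamma_t)c_{t-1}\psi_{t-1}+\gamma_t\ip{g_t}{x^\star-v_t}.
\]
Adding these inequalities shows that $V_t\coloneqq\Delta_{t+1}+c_t\psi_t$ satisfies
\[
V_t\le(1-\gamma_t)V_{t-1}+\gamma_t\ip{\xi_t}{x^\star-v_t}+M_\nu(\gamma_tD)^{1+\nu}.
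\]
Unrolling the recursion gives
\[
\Delta_{T+1}\le V_T\le w_0V_0+\sum_{t=1}^Tw_t\ip{\xi_t}{x^\star-v_t}+M_\nu D^{1+\nu}\sum_{t=1}^Tw_t\gamma_t^\nu.
\]
We take expectations and use $\E V_0\le2GD$ and Lemma~\ref{lem:bias}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
Here $c_t=(t+2)/(t+3)$ for $t\ge1$. Condition~\eqref{eq:compatible} reads $1/4\le1/2$ for $t=1$, and it reduces to $t(t+2)\le(t+1)^2$ for $t\ge2$.

Let $A_t\coloneqq(t+1)(t+2)/2$. Then
\begin{equation}
\label{eq:weights}
A_t(1-\alpha_t)=A_{t-1},\qquad A_t\alpha_t=t+1,\qquad\gamma_t=\alpha_{t+1}.
\end{equation}
It follows that
\begin{equation}
\label{eq:J}
\frac1J=\frac{A_TA_{T+1}}{3}=\frac{(T+1)(T+2)^2(T+3)}{12}\le(T+1)^4,
\end{equation}
so $\Lambda\le d_T$. Moreover, $w_0=3/A_{T+1}\le6/T^2$ and $w_t=(t+2)/A_{T+1}\le2/T$. Thus $(\sum_{t\ge1}w_t^p)^{1/p}\le2T^{1/p-1}$.

Finally, $\sum_{t\ge1}w_t\gamma_t\le2T/A_{T+1}\le4/T$. Since the weights sum to at most one, concavity gives $\sum_{t\ge1}w_t\gamma_t^\nu\le(4/T)^\nu\le4T^{-\nu}$. The theorem now follows from Lemma~\ref{lem:general}.
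\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Both schedules are nonincreasing and satisfy $\gamma_t\le\gamma\le\alpha$, which implies~\eqref{eq:compatible}. Both have $\sum_{t=1}^T\gamma_t\ge\gamma T/2=2\log T$, so $w_0\le T^{-2}$. Since $w_t\le\gamma$ for $t\ge1$ and the weights sum to at most one,
\[
\sum_{t\ge1}w_t\gamma_t^\nu\le\gamma^\nu,\qquad\Bigl(\sum_{t\ge1}w_t^p\Bigr)^{1/p}\le\gamma^{1-1/p}.
\]
The inequality $-\log(1-y)\le2y$ on $[0,1/2]$ gives $\Lambda\le d\,(\log(e\kappa)+4\alpha T)$. Hence
\[
\gamma\Lambda\le d\alpha\log(e\kappa)+16\,d\alpha\log T\le16\,d\alpha\log(e\kappa T).
\]
We conclude by Lemma~\ref{lem:general} and $16^{1-1/p}\le4$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:grid}--\ref{prop:floor}}
\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Assumption~\ref{as:init} is used only through Lemma~\ref{lem:reversal}, so it suffices to prove the conclusion of that lemma. By~\eqref{eq:weights},
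\[
A_Tm_T=m_0+\sum_{t=1}^T(t+1)g_t,\qquad A_{T+1}x_{T+1}=3x_1+\sum_{t=1}^T(t+2)v_t.
\]
The integer coefficients in the two sums add up to $A_T-1$ and $A_{T+1}-3$. So each coordinate of $m_T$ takes at most $2NA_T$ values, and each coordinate of $x_{T+1}$ takes at most $2A_{T+1}$ values. By~\eqref{eq:J}, the final state $Z$ lies in a fixed set $\mathcal Z$ with $|\mathcal Z|\le(12N/J)^d$.

Inequality~\eqref{eq:supermartingale} does not involve the initialization. Therefore
\[
\E e^{S(Z,\boldsymbol\omega)}\le\sum_{z\in\mathcal Z}\E e^{S(z,\boldsymbol\omega)}\le|\mathcal Z|.
\]
Jensen's inequality and $12\le5e$ give $\E S(Z,\boldsymbol\omega)\le d\log(5eN/J)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
In both cases we draw the instance at random and bound the average error. The oracle answers do not depend on the query points.

(a) Let $\theta$ be uniform on $\{\pm1\}^d$, and set $q=d/(2T)$ and $a=\sigma q^{-1/p}/2$. With probability $q$, the oracle returns $a\theta_ie_i$ for a uniformly random $i$. Otherwise it returns $0$. Thus $f(x)=(aq/d)\ip{\theta}{x}$, and $(\E\|\xi\|_1^p)^{1/p}\le aq^{1/p}+aq\le\sigma$.

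A given coordinate $i$ is never returned with probability at least $1-Tq/d=1/2$. On that event, $\theta_i$ is independent of $\hat x$, so $\theta_i\hat x_i+R$ has conditional mean $R$. This quantity is always nonnegative. Hence
\[
\E[f(\hat x)-f(x^\star)]=\frac{aq}{d}\sum_{i=1}^d\E[\theta_i\hat x_i+R]\ge\frac{aqR}{2}=\frac{\sigma R}{4}\,q^{1-\frac1p}\ge\frac{\sigma R}{6}\Bigl(\frac dT\Bigr)^{1-\frac1p}.
\]

(b) Let $s=\sigma/\rho$, let $\theta\sim\mathcal N(0,s^2I/T)$, and take $f(x)=\ip{\theta}{x}$. The oracle returns $\theta+s\zeta$ with $\zeta\sim\mathcal N(0,I)$, which satisfies Assumption~\ref{as:noise}(b). The posterior mean $\hat\theta$ after $T$ calls has law $\mathcal N(0,s^2I/(2T))$. We have $\E\ip{\theta}{\hat x}=\E\ip{\hat\theta}{\hat x}\ge-R\,\E\|\hat\theta\|_*$ and $f(x^\star)=-R\|\theta\|_*$. So the average error is at least
\[
\bigl(1-2^{-1/2}\bigr)\frac{sR}{\sqrt T}\,\E\|\zeta\|_*.
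\]
Since $(1-2^{-1/2})/\pi>1/11$, it remains to show that $\E\|\zeta\|_*\ge\rho\sqrt d/\pi$.

For the $\ell_\infty$ norm, $\rho=\sqrt d$ and $\E\|\zeta\|_1=d\sqrt{2/\pi}$. For the Euclidean norm, $\rho=1$ and $\E\|\zeta\|_2\ge\E\|\zeta\|_1/\sqrt d=\sqrt{2d/\pi}$. For the spectral norm on $k\times n$ matrices with $k\le n$, we have $\rho=\sqrt k$ and $\E\|\zeta\|\le\sqrt k+\sqrt n\le2\sqrt n$ \citep{davidson2001}. From $\|\zeta\|_2^2\le\|\zeta\|\,\|\zeta\|_*$ and the Cauchy--Schwarz inequality,
\[
\E\|\zeta\|_*\ge\frac{(\E\|\zeta\|_2)^2}{\E\|\zeta\|}\ge\frac{d}{\pi\sqrt n}=\frac{\rho\sqrt d}{\pi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Let $q=\min\{\alpha,1/d\}/16$, $\mu=\sigma(dq)^{1-1/p}/(4d)$, and $r'=\mu\alpha/2$. Let $B$ equal each basis vector $e_i$ with probability $q$, and $0$ otherwise. Define
\[
g=-\mu\mathbf 1+\frac{2\mu}{q}B,\qquad f(x)=\mu\ip{\mathbf 1}{x}.
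\]
The oracle is unbiased, and $(\E\|\xi\|_1^p)^{1/p}\le2\mu d+(2\mu/q)(dq)^{1/p}\le4\mu d\,(dq)^{1/p-1}=\sigma$.

Write $\beta=1-\alpha$. For $t\ge1$, we have $|m_{0,i}|\le\mu\alpha/2\le\mu(1-\beta^t)/2$. Hence
\[
m_{t,i}\le-\frac\mu2(1-\beta^t)+\frac{2\mu\alpha}{q}\sum_{j=0}^{t-1}\beta^jB_{t-j,i}.
\]
Let $n=\lceil3/\alpha\rceil\le4/\alpha$. The terms with $j<n$ all vanish, except with probability at most $nq\le1/4$. The terms with $j\ge n$ have total expectation at most $2\mu\beta^n(1-\beta^t)$. By Markov's inequality, they reach $\mu(1-\beta^t)/2$ with probability at most $4e^{-3}<1/4$.

Thus $m_{t,i}<0$ with probability at least $1/2$, and in that case $v_{t,i}=R$. It follows that $\E v_{t,i}\ge0$. Since $x_{T+1}$ is a deterministic convex combination of $x_1,v_1,\dots,v_T$, we get $\E f(x_{T+1})\ge0$. Finally,
\[
-f(x^\star)=\mu dR=\frac{\sigma R}{4}(dq)^{1-\frac1p}\ge\frac{\sigma R}{16}\min\{1,d\alpha\}^{1-\frac1p}.\qedhere
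\]
\end{proof}

\section{Proof of Theorem~\ref{thm:balanced}}
\label{app:balanced}

\begin{lemma}
\label{lem:nonsmooth}
Suppose that Assumptions~\ref{as:convex} and~\ref{as:balanced} hold. With schedule~\eqref{eq:schedule} and $A_t=(t+1)(t+2)/2$, every $n\ge1$ satisfies
\[
A_n\,\E\Delta_n\le6GD+\E\sum_{t=2}^n(t+1)\ip{\tilde g_t}{x^\star-v_t}.
\]
\end{lemma}

\begin{proof}
For $t\ge2$, we have $x_t=(1-\alpha_t)x_{t-1}+\alpha_tv_{t-1}$. As in \citet{cutkosky2019}, we apply the subgradient inequality at $x_t$ to the points $x_{t-1}$ and $x^\star$, with weights $1-\alpha_t$ and $\alpha_t$. This gives
\[
\Delta_t\le(1-\alpha_t)\Delta_{t-1}+\alpha_t\ip{\nabla f(x_t)}{v_{t-1}-x^\star}.
\]
Add the recursion of Lemma~\ref{lem:leader}, multiply by $A_t$, and use~\eqref{eq:weights}. With $U_t\coloneqq\Delta_t+\psi_t$, we obtain
\begin{equation}
\label{eq:U}
A_tU_t\le A_{t-1}U_{t-1}+(t+1)\bigl[\ip{\xi_t}{x^\star-v_{t-1}}+\ip{g_t}{v_{t-1}-v_t}\bigr].
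\end{equation}

By the definition of $v$, we have $\ip{m_t}{v_{t-1}-v_t}\ge0\ge\ip{m_{t-1}}{v_{t-1}-v_t}$. Since $\alpha_tg_t=m_t-(1-\alpha_t)m_{t-1}$, it follows that $\ip{g_t}{v_{t-1}-v_t}\ge0$. If $g_t\ne0$, inequality~\eqref{eq:split} therefore follows from Assumption~\ref{as:balanced}(ii). If $g_t=0$, then $m_t$ is a positive multiple of $m_{t-1}$, so $v_t=v_{t-1}$ and both sides of~\eqref{eq:split} vanish.

The pair $(x_t,v_{t-1})$ is independent of $\omega_t$. Hence $\ip{\xi_t}{x^\star-v_{t-1}}$ and $\ip{\tilde g_t}{v_{t-1}-x^\star}$ have mean zero. Insert~\eqref{eq:split} into~\eqref{eq:U}, take expectations, and sum over $t=2,\dots,n$. The claim follows from $\Delta_n\le U_n$ and $A_1\E U_1\le6GD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
Let $\theta=\nu/(1+\nu)\in[0,1/2]$, and define
\[
\varepsilon\coloneqq\max_{1\le n\le T}\frac{A_n\,\E\Delta_n}{A_T}.
\]
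This number is finite, and $\E\Delta_T\le\varepsilon$. We may assume that $\varepsilon>0$.

Put $b(x)=K\|\nabla f(x)\|_*$, which is at most $KG$ on $\X$. By Lemma~\ref{lem:holder}, $b(x_t)\le2KM_\nu^{1-\theta}\Delta_t^\theta$. For $\nu=0$, the alternative hypothesis gives the same bound. Since $2\theta\le1$, Jensen's inequality yields
\[
\E\,b(x_t)^2\le4K^2M_\nu^{2(1-\theta)}(\E\Delta_t)^{2\theta}\le4K^2M_\nu^{2(1-\theta)}\varepsilon^{2\theta}\,\frac{A_T}{A_t}\qquad(t\le T).
\]
Using $(t+1)^2\le2A_t$ and $A_T\ge T^2/2$, we get
\[
\frac1{A_T}\Bigl(\sum_{t=1}^T(t+1)^2\,\E\,b(x_t)^2\Bigr)^{\frac12}\le\frac{4KM_\nu^{1-\theta}\varepsilon^\theta}{\sqrt T},
\qquad
\frac1{A_T}\Bigl(\sum_{t=1}^T(t+1)^p\Bigr)^{\frac1p}\le2T^{\frac1p-1}.
\]

Let $n$ attain the maximum in the definition of $\varepsilon$. Apply Lemma~\ref{lem:bias}(a) with $\phi=\tilde g$, taking $w_t=t+1$ for $2\le t\le n$ and $w_t=0$ otherwise. By~\eqref{eq:J}, $\Lambda\le d_T$. Together with Lemma~\ref{lem:nonsmooth}, this gives
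\[
\varepsilon\le\underbrace{68\,KD\sqrt{\frac{d_T}{T}}\,M_\nu^{1-\theta}}_{C_1}\,\varepsilon^\theta
+\underbrace{34\,\sigma D\Bigl(\frac{d_T}{T}\Bigr)^{1-\frac1p}+\frac{12\,GD}{T^2}}_{C_2}.
\]
Thus $\varepsilon\le2C_1\varepsilon^\theta$ or $\varepsilon\le2C_2$. Since $1/(1-\theta)=1+\nu$, in either case $\varepsilon\le(2C_1)^{1+\nu}+2C_2$, which is the stated bound.
\end{proof}

\end{document}
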